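\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[numbers,sort&compress]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\F}{\mathcal F}
\newcommand{\tr}{\operatorname{tr}}

\title{Senses from Snapshots: $K+1$ Periods Generically Identify\\ $K$ Drifting Senses of Arbitrary Shape}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Attributing lexical semantic change to senses usually starts from a mixture fitted to each period. Without restrictions on its components that mixture is not identified, and the correspondence between periods is a further modeling choice. We show that the history itself can identify both. Let $K$ senses start from arbitrary distributions on $\R^d$, change prevalence freely, and move by independent infinitely divisible increments with all exponential moments. Senses may split, provided that none merge and all $K$ lines of descent survive. For almost every choice of centers, $K+1$ period marginals determine all prevalences and sense distributions among such histories with no more senses per period. No moment, smoothness, symmetry, or separation condition is placed on the initial senses. If they have distinct shapes and do not split, the correspondence and the increments are also determined. Examples show that $K$ periods do not suffice and that increments with exponential tails cannot be allowed. For Gaussian increments, with known counts, bounded fourth moments, and two nondegeneracy conditions, we recover prevalences, centers, and covariances at rate $n^{-1/2}$. The constant depends on a one-dimensional projection of the history and not on $d$. The key step is a rigidity theorem for matrices of sparse polynomials.
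\end{abstract}

\section{Introduction}

An account of lexical semantic change should say which senses a word had, which gained usage, and which moved. A diachronic corpus supplies only an unlabeled sample of usages from each period. An attribution describes the language, rather than the fitting procedure, only to the extent that these period distributions determine it.

Ezoe and Hisano \citep{cusp} make the issue concrete. Their Coupled Usage--Sense Processes (CUSP) join period mixtures by optimal transport and divide the resulting change exactly among mechanisms and component pairs. They assume that each mixture is identifiable and prove recovery for Gaussian components in fixed dimension. They also point out that this guarantee does not cover their lexical data, that their components need not form a unique sense inventory, and that their marginals leave the correspondence undetermined. We ask when the history settles these matters.

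Earlier identification results use other sources of information. A single mixture can be identified through a parametric family \citep{yakowitz}, independent coordinates \citep{hallzhou,allman}, or symmetry \citep{bordes,hunter}. Gassiat and Rousseau \citep{gassiat} allow one arbitrary translated shape but observe dependent pairs. Varying only the weights gives partial identification \citep{henry}, which anchor regions or independence can complete \citep{fan,kanamori}. Snapshot results for diffusions concern one population governed by one equation \citep{guan,nguyen}. Closest to our work, Kitamura and Laage \citep{kitamura} identify mixtures of regressions with unknown error laws. For general $K$ their argument keeps the weights fixed, uses moment generating functions, and differentiates in a continuous covariate. The idea that independent motion separates superposed signals is also familiar in vision \citep{bergen,gai} and in shifted factor analysis \citep{harshman}, where uniqueness was argued for and tested on synthetic data. To our knowledge, no earlier theorem gives the exact number of unpaired snapshots needed for arbitrary shapes with unknown weights and unknown motion (Table~\ref{tab:comparison}).

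\medskip
\noindent\textbf{We prove that this number is generically $K+1$ for $K$ persistent senses.} The paper makes three contributions. (i) For all shapes, all positive prevalences, and almost all centers, $K+1$ marginals identify the decomposition among persistent explanations with no more components per period. Competing explanations may use any shapes, any centers, and any increments from an infinite-dimensional class. (ii) Two examples mark the limits of the result. With $K$ periods, every nearby choice of prevalences and motions can fit exactly. If increments may have exponential tails, two senses can look like one for any number of periods. (iii) For Gaussian increments, under the conditions of Assumption~\ref{ass:estimation}, one univariate fit followed by linear regressions recovers the prevalences, centers, and covariances at the parametric rate, with no further dependence on dimension.

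\section{Persistent Usage--Sense Histories}

We fix one word and replace the Gaussian assumption on each sense by an assumption on how senses evolve.

\subsection{Period distributions and shapes}

For $t\in[T]=\{1,\ldots,T\}$, the usage distribution is
\begin{equation}
\gamma_t=\sum_{k=1}^{K_t}\pi_{t,k}\nu_{t,k},
\qquad \pi_{t,k}>0,\qquad \sum_k\pi_{t,k}=1,
\label{eq:mixture}
\end{equation}
where the components $\nu_{t,k}$ are probability measures on $\R^d$. Write $\F\nu$ for the characteristic function of $\nu$.

\begin{definition}[Increments and shapes]
An \emph{increment} is an infinitely divisible law $\kappa$ with $\int e^{a\|x\|}d\kappa<\infty$ for all $a>0$. Two laws $\nu,\nu'$ have the \emph{same shape} if $\F\nu'=e^{\psi}\F\nu$ on $\R^d$ for some entire function $\psi$ on $\C^d$.
\end{definition}

The L\'evy exponent of an increment is entire \citep[Theorem~25.17]{sato}, so $\nu$ and $\nu*\kappa$ have the same shape. Increments include translations, Gaussian broadening, and compound Poisson jumps with any bounded jump law. Having the same shape is an equivalence relation, so it also permits narrowing. All Gaussians have the same shape.

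\begin{definition}[Persistent representation]
A representation \eqref{eq:mixture} is \emph{persistent with $L$ lineages} if its components can be divided into $L$ groups such that each group meets every period and the members of each group have the same shape.
\end{definition}

Every history of Gaussian mixtures is persistent with one lineage. A statement holds \emph{for almost every choice of centers} if it holds after each $\nu_{t,k}$ is translated by $m_{t,k}\in\R^d$, for all arrays $(m_{t,k})$ outside a Lebesgue null set. This does not require the components to have means.

\subsection{Sense genealogies and displacement operators}

\begin{definition}[Genealogy]
A \emph{genealogy} assigns to each component $(t+1,\ell)$ one parent $(t,k)$ and an increment $\kappa_{t+1,\ell}$ such that
\[
\nu_{t+1,\ell}=\nu_{t,k}*\kappa_{t+1,\ell}.
\]
The $K=K_1$ components of the first period are the \emph{founders}. Each founder must have a descendant in every period. A component \emph{splits} if it has more than one child.
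\end{definition}

A genealogy with $K$ founders is persistent with $K$ lineages, and it remains a genealogy when its components are translated. For $t<s$, draw a component $\ell$ with probability $\pi_{s,\ell}$, draw $X_t$ from its ancestor $(t,a(\ell))$, and add the intervening increments independently to obtain $X_s$. When the components have means $\mu_{t,k}$ and covariances $\Sigma_{t,k}$, the second moment of $X_s-X_t$ is the sum of
\begin{equation}
\begin{aligned}
\mathbf M_{\mathrm{mean}}(t,s)&=\sum_\ell\pi_{s,\ell}
(\mu_{s,\ell}-\mu_{t,a(\ell)})(\mu_{s,\ell}-\mu_{t,a(\ell)})^\top,\\
\mathbf M_{\mathrm{dev}}(t,s)&=\sum_\ell\pi_{s,\ell}(\Sigma_{s,\ell}-\Sigma_{t,a(\ell)}).
\end{aligned}
\label{eq:operators}
\end{equation}
These are the displacement operators of \citep{cusp}, evaluated on the generating process instead of a transport plan. If each prevalence equals the total prevalence of its children, this process preserves all marginals. We do not require this, so a sense can gain usage without moving.

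\section{Identifying and recovering semantic change}

\subsection{Identification of senses and their correspondence}

The main theorem places no condition on the shapes of the components.

\begin{theorem}[Identification from unpaired marginals]
\label{thm:main}
Fix arbitrary probability measures $\nu_{t,k}$ on $\R^d$, with $t\in[T]$ and $k\in[K_t]$. For almost every choice of centers, the following holds for all positive prevalences. Suppose that
\[
\gamma_t=\sum_{k=1}^{K'_t}\pi'_{t,k}\nu'_{t,k},\qquad t\in[T],
\]
is a persistent representation with $L<T$ lineages and $K'_t\le K_t$ for every $t$. Then $K'_t=K_t$ and, after relabeling within each period,
\[
\pi'_{t,k}=\pi_{t,k},\qquad \nu'_{t,k}=\nu_{t,k}.
\]
The exceptional centers lie in a countable union of affine subspaces of codimension $d$.
\end{theorem}

\textbf{Remark.} The true history is not assumed to be persistent. If it is not, the theorem says that no persistent representation of the stated size exists. Some bound on $K'_t$ is needed, since a component can always be divided into two copies. Some condition on the centers is also needed, since senses that move together with fixed prevalences behave as one sense.

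\begin{corollary}[Identification of the genealogy]
\label{cor:genealogy}
Let a genealogy with $K$ founders be observed in $T\ge K+1$ periods. For almost every choice of centers:
\begin{enumerate}
\item[(a)] Every genealogy with the same marginals and at most $K_t$ components in each period $t$ has the same prevalences and components.
\item[(b)] If no component splits, $K$ is the least number of senses in a genealogy without splits that has these marginals.
\item[(c)] Suppose that the founders have pairwise distinct shapes, and that either no component splits or the increments have nonzero, mutually singular L\'evy measures. Then every genealogy in (a) also has the same parents and increments, and hence the same operators \eqref{eq:operators} whenever these are defined.
\end{enumerate}
\end{corollary}

Under (c), the division of change into prevalence, center movement, and broadening is therefore a function of the marginals.

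The proof begins with a count. In Fourier space, a competing representation multiplies $L$ unknown functions by at most $\sum_tK_t$ exponentials. One exponential per lineage can be absorbed into the unknown function. The competitor therefore has at least $L$ fewer independent exponentials than the true history. Appendix~\ref{app:rigidity} shows that this deficit forces its terms to coincide with the true ones.

\subsection{Sharpness in the number of periods and in the tails}

With one period fewer, the marginals may place no local constraint on prevalence or motion.

\begin{proposition}[$K$ periods do not suffice]
\label{prop:periods}
Let $T=K\ge2$ and $\pi_{t,t}>1/2$ for all $t$. Put $w(x)=(1+\|x\|)^{-a}$ with $a>d$. Let $\nu_1,\ldots,\nu_K$ have continuously differentiable densities satisfying $C^{-1}w\le f_k\le Cw$ and $\|\nabla f_k\|\le Cw$ for some $C$. For every array $m$, and all prevalences and translations $(\pi',m')$ sufficiently close to $(\pi,m)$, there are probability measures $\nu'_k$ such that
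\[
\sum_k\pi'_{t,k}\,\nu'_k*\delta_{m'_{t,k}}
=\sum_k\pi_{t,k}\,\nu_k*\delta_{m_{t,k}},\qquad t\in[K].
\]
\end{proposition}

Nor can ``all exponential moments'' be weakened to ``some exponential moment.''

\begin{proposition}[Exponential tails can hide a sense]
\label{prop:tails}
Let $\rho$ be the compound Poisson law on $\R$ with L\'evy density $2e^{-|x|}$, and consider the two-sense history
\[
\gamma_t=\tfrac9{10}\,\rho^{*t}*\delta_{m_{t,1}}
+\tfrac1{10}\,\rho^{*t}*\mathcal N(m_{t,2},1).
\]
If $|m_{t,2}-m_{t,1}|\le1$ for all $t$, then $\gamma_{t+1}=\gamma_t*\kappa_t$ for all $t$, where $\kappa_t$ is infinitely divisible with L\'evy density at most $4e^{-|x|}$.
\end{proposition}

\subsection{Gaussian increments and statistical recovery}

For estimation, consider a persistent history in which the characteristic functions within a lineage differ by a \emph{Gaussian factor} $\exp(ib^\top\xi-\xi^\top S\xi/2)$, with $b$ real and $S$ real symmetric. The shapes remain unknown and nonparametric. We observe at least $n$ independent usages in each period and fix a unit vector $u$.

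\begin{assumption}[Estimation conditions]
\label{ass:estimation}
The counts $L$ and $K_t$ are known, and $T=L+1$. For a known $R\ge1$, all components satisfy $\pi_{t,k}\ge1/R$ and $\int\|x\|^4d\nu_{t,k}\le R$. Moreover:
\begin{enumerate}
\item[(i)] The $T\times L$ matrix $\Pi$, whose $(t,j)$ entry is the total prevalence of lineage $j$ in period $t$, has rank $L$.
\item[(ii)] For components in different lineages, the functions $r\mapsto\F\nu_{t,k}(ru)$ do not differ by a Gaussian factor on $[-1,1]$.
\end{enumerate}
\end{assumption}

Condition (ii) holds whenever the projected lineages differ pairwise in their third or fourth cumulant. The estimator, defined in Appendix~\ref{app:recovery}, first fits fewer than $3\sum_tK_t$ scalars to the empirical characteristic functions of $u^\top X$. It then solves four linear least squares problems.

\begin{theorem}[Dimension-free recovery]
\label{thm:recovery}
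In this setting, for almost every choice of centers at which Assumption~\ref{ass:estimation} holds, there is a constant $C$ with the following property. For $0<x\le1$, with probability at least $1-C/(nx^2)$, the estimated components can be relabeled within periods so that the lineages are correct and
\[
\max_{t,k}\Bigl\{|\widehat\pi_{t,k}-\pi_{t,k}|+\|\widehat\mu_{t,k}-\mu_{t,k}\|
+\|\widehat\Sigma_{t,k}-\Sigma_{t,k}\|_{\mathrm F}
+|\tr(\widehat\Sigma_{t,k}-\Sigma_{t,k})|\Bigr\}\le x.
\]
The constant depends only on $R$, the prevalences, the lineages, and the component laws of $u^\top X$.
\end{theorem}

In a genealogy without splits whose founders give the $L$ lineages, the lineages determine the parents. Substitution in \eqref{eq:operators} then recovers both operators in Frobenius norm, and their traces, at the same dimension-free rate. The same is true with splits if the parents are given.

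\section{Conclusion}

Persistence over time can take the place of a parametric model for senses. For almost all centers, $K+1$ unpaired marginals identify $K$ drifting lineages of arbitrary shape among explanations with no more components per period, and $K$ marginals need not. The results do not cover merging senses, lineages that disappear within the window, or increments that depend on the position of a usage. With splits, the period counts are treated as known. The recovery constant is not explicit, and we have not tested the estimator on corpora.

\begin{thebibliography}{99}\small
\bibitem{cusp} H. Ezoe and R. Hisano. Coupled Usage--Sense Processes: Temporal and attributable lexical semantic change. arXiv preprint, September 2026.
\bibitem{yakowitz} S. Yakowitz and J. Spragins. On the identifiability of finite mixtures. \emph{Ann. Math. Statist.} 39, 1968.
\bibitem{hallzhou} P. Hall and X.-H. Zhou. Nonparametric estimation of component distributions in a multivariate mixture. \emph{Ann. Statist.} 31, 2003.
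\bibitem{allman} E. Allman, C. Matias, and J. Rhodes. Identifiability of parameters in latent structure models with many observed variables. \emph{Ann. Statist.} 37, 2009.
\bibitem{bordes} L. Bordes, S. Mottelet, and P. Vandekerkhove. Semiparametric estimation of a two-component mixture model. \emph{Ann. Statist.} 34, 2006.
\bibitem{hunter} D. Hunter, S. Wang, and T. Hettmansperger. Inference for mixtures of symmetric distributions. \emph{Ann. Statist.} 35, 2007.
\bibitem{gassiat} E. Gassiat and J. Rousseau. Non parametric finite translation mixtures with dependent regime. arXiv:1302.2345, 2013.
\bibitem{henry} M. Henry, Y. Kitamura, and B. Salani\'e. Partial identification of finite mixtures in econometric models. \emph{Quant. Econ.} 5, 2014.
\bibitem{fan} J. Fan, Z. T. Ke, and Z. Shi. Optimal demixing of nonparametric densities. arXiv:2603.27457, 2026.
\bibitem{kanamori} T. Kanamori, Y. Hirose, and S. Yamamoto. Identifiability and estimation for unlabeled finite mixtures under marginal independence. arXiv:2606.07914, 2026.
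\bibitem{guan} V. Guan, J. Janssen, H. Rahmani, A. Warren, S. Zhang, E. Robeva, and G. Schiebinger. Identifying drift, diffusion, and causal structure from temporal snapshots. \emph{J. Mach. Learn. Res.} 27, 2026.
\bibitem{nguyen} N. D. Nguyen and V. Malysheva. Beyond gradient flow: Identifiability and recovery from distribution snapshots. arXiv:2609.35060, 2026.
\bibitem{kitamura} Y. Kitamura and L. Laage. Nonparametric analysis of finite mixtures. arXiv:1811.02727, 2018.
\bibitem{bergen} J. Bergen, P. Burt, R. Hingorani, and S. Peleg. A three-frame algorithm for estimating two-component image motion. \emph{IEEE Trans. Pattern Anal. Mach. Intell.} 14, 1992.
\bibitem{gai} K. Gai, Z. Shi, and C. Zhang. Blindly separating mixtures of multiple layers with spatial shifts. \emph{CVPR}, 2008.
\bibitem{harshman} R. Harshman, S. Hong, and M. Lundy. Shifted factor analysis, Part I: Models and properties. \emph{J. Chemometrics} 17, 2003.
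\bibitem{sato} K. Sato. \emph{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.
\bibitem{lang} S. Lang. \emph{Introduction to Complex Hyperbolic Spaces}. Springer, 1987.
\bibitem{schrijver} A. Schrijver. \emph{Combinatorial Optimization: Polyhedra and Efficiency}. Springer, 2003.
\bibitem{lindsay} B. Lindsay and P. Basak. Multivariate normal mixtures: A fast consistent method of moments. \emph{J. Amer. Statist. Assoc.} 88, 1993.
\end{thebibliography}

\appendix

\section{Appendix guide and notation}

Appendix~\ref{app:rigidity} proves the algebraic rigidity theorem. Appendix~\ref{app:identification} deduces identification from it, Appendix~\ref{app:sharpness} proves sharpness, and Appendix~\ref{app:recovery} proves recovery. We index components by $e=(t,k)\in E$, write $t(e)$ for the period of $e$, and let $E_t$ be the components of period $t$. We use three classical results.

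\begin{itemize}
\item \emph{Borel's theorem} \citep[Chapter~VII]{lang}. If finitely many entire functions $\psi_i$ on $\C$ have nonconstant pairwise differences, then the functions $e^{\psi_i}$ are linearly independent over $\C$. Restricting to a suitable complex line gives the same statement on $\C^d$.
\item \emph{Hall's theorem} \citep{schrijver}. A set of vertices on one side of a finite bipartite graph can be matched to distinct neighbors unless some subset has fewer neighbors than elements.
\item \emph{Egerv\'ary's theorem} \citep{schrijver}. Suppose that a finite bipartite multigraph with real edge weights has a perfect matching. Then there are vertex potentials whose total is the least weight of a perfect matching, and such that each edge weight is at least the sum of the potentials at its ends.
\end{itemize}

\begin{table}[h]
\centering\small
\caption{Structural comparison with related identification settings.}
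\label{tab:comparison}
\begin{tabularx}{\textwidth}{@{}lXXX@{}}
\toprule
Approach & Observations & Components & What varies\\
\midrule
Gaussian CUSP \citep{cusp} & Unpaired periods & Gaussian & All parameters\\
Translation mixtures \citep{gassiat} & Dependent pairs & One arbitrary shape & Latent state\\
Demixing \citep{fan,kanamori} & Unpaired mixtures & Anchors or independence & Weights\\
Regression, general $K$ \citep{kitamura} & Continuous covariate & Exponential moments & Centers\\
This paper & $K+1$ unpaired periods & $K$ arbitrary shapes & Weights, centers, increments\\
\bottomrule
\end{tabularx}
\end{table}

\section{Rigidity of sparse representations}
\label{app:rigidity}

Let $\Bbbk$ be a field of characteristic zero. Let $\mathcal R$ be the ring of finite $\Bbbk$-linear combinations of symbols $v^\alpha$, $\alpha\in\Q^E$, with $v^\alpha v^\beta=v^{\alpha+\beta}$. Any finitely many of its elements lie in a Laurent polynomial ring with exponents in $N^{-1}\mathbb Z^E$, which is a unique factorization domain. Let $F$ be the fraction field of $\mathcal R$. A \emph{monomial} is a nonzero scalar multiple of some $v^\alpha$, and $\alpha$ is its \emph{exponent}.

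\begin{theorem}[Rigidity]
\label{thm:rigidity}
Let $T=L+1\ge2$. For $e\in E$, let $y_e$ be a monomial whose exponent is the $e$th standard basis vector. Let $E'$ be a finite set with a surjection $f\mapsto(t(f),j(f))$ onto $[T]\times[L]$, and suppose that $|E'_t|\le|E_t|$ for all $t$. If monomials $z_f$ and elements $q_1,\ldots,q_L\in F$ satisfy
\[
x_t:=\sum_{e\in E_t}y_e=\sum_{f\in E'_t}z_fq_{j(f)},\qquad t\in[T],
\]
then there is a period-preserving bijection $\tau:E'\to E$ with $z_fq_{j(f)}=y_{\tau f}$ for every $f$.
\end{theorem}

\begin{proof}
Let $\alpha_f$ be the exponent of $z_f$. Let $B$ be the $T\times L$ matrix whose $(t,j)$ entry is the sum of the $z_f$ with $(t(f),j(f))=(t,j)$. Thus $x=Bq$.

\medskip\noindent\emph{Step 1: counting exponents.}
The rows of $B$ are dependent over $F$, and none is zero because $x_t\ne0$. Choose a minimal dependent set $H$ of rows, with $|H|=\rho+1\ge2$. The columns of $B$, restricted to $H$, span a hyperplane $W\subset F^H$. Choose a set $J$ of $\rho$ columns spanning $W$. Their signed maximal minors $(c_t)_{t\in H}$ form a normal vector to $W$. By minimality every $c_t$ is nonzero, so
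\begin{equation}
W\text{ contains no standard basis vector.}
\label{eq:nocoordinate}
\end{equation}

Let $E(H)$ be the elements of $E$ in rows $H$, and let $E'(H,J)$ be the elements of $E'$ in rows $H$ and columns $J$. Let $\Lambda\subset\Q^E$ be the span of the differences $\alpha_f-\alpha_{f'}$ with $f,f'\in E'(H,J)$ in the same column. Then $\dim\Lambda\le|E'(H,J)|-\rho$.

Grade $\mathcal R$ by $\Q^E/\Lambda$. On the rows $H$, all entries of a column in $J$ are homogeneous of one degree. Hence all the $c_t$ are homogeneous of one degree. Divide $E(H)$ into classes according to the degree of $y_e$, and let $p$ be the number of classes. These degrees span the image of $\Q^{E(H)}$ in $\Q^E/\Lambda$, so
\begin{equation}
p\ \ge\ |E(H)|-\dim\Lambda\ \ge\ |E(H)|-|E'(H,J)|+\rho\ \ge\ \rho.
\label{eq:count}
\end{equation}
Let $Y$ be the $H\times[p]$ matrix whose $(t,i)$ entry is the sum of the $y_e$ in row $t$ and class $i$. Taking homogeneous parts of $\sum_{t\in H}c_tx_t=0$ shows that every column of $Y$ lies in $W$.

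We claim that these columns are independent. Otherwise, take a minimal dependent set $I$ of them. They cannot be matched to distinct rows through nonzero entries, because the terms of the corresponding minor would have distinct exponents and could not cancel. By Hall's theorem, some $I'\subset I$ is supported on fewer than $|I'|$ rows. This subset is dependent, so $I'=I$. The columns in $I$ are nonzero, have rank $|I|-1$, and are supported on at most $|I|-1$ rows. They therefore span the standard basis vectors of those rows, contradicting \eqref{eq:nocoordinate}.

Thus $p\le\dim W=\rho$, and equality holds throughout \eqref{eq:count}. In particular $|E'(H,J)|=|E(H)|$. Since $|E'_t|\le|E_t|$ and every cell $(t,j)$ contains an element of $E'$, this forces $J=[L]$. Consequently
\[
H=[T],\qquad p=L,\qquad |E'|=|E|,\qquad \dim\Lambda=|E|-L,
\]
and both $B$ and $Y$ are $T\times L$ matrices with column space $W$.

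Choose one element $f_j$ in each column. The $|E|-L$ differences $\alpha_f-\alpha_{f_{j(f)}}$ with $f\ne f_{j(f)}$ form a basis of $\Lambda$. Multiply column $j$ by a monomial, and divide $q_j$ by it, so that the $\alpha_{f_j}$ form a basis of a complement of $\Lambda$. The products $z_fq_{j(f)}$ do not change, and $(\alpha_f)_{f\in E'}$ is now a basis of $\Q^E$.

\medskip\noindent\emph{Step 2: comparing minors.}
Let $\Delta_t$ and $\Delta'_t$ be the determinants of $Y$ and $B$ with row $t$ deleted. The column spaces agree, so for some $h\in F^\times$,
\begin{equation}
\Delta_t=h\Delta'_t\ne0,\qquad t\in[T].
\label{eq:minors}
\end{equation}
We show that $h$ is a monomial, working in a Laurent polynomial ring that contains all these minors. The \emph{width} of a nonzero polynomial along a linear functional is the maximum minus the minimum of that functional over its exponents. Widths add under multiplication.

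The minor $\Delta'_{t(f)}$ has width zero along the $f$th coordinate functional of the basis $(\alpha_f)$. A common divisor of all the $\Delta'_t$ thus has width zero along every coordinate, so it is a monomial. The same argument in the standard basis applies to the $\Delta_t$. Write $h=h_1/h_2$ in lowest terms. By \eqref{eq:minors}, $h_1$ divides every $\Delta_t$ and $h_2$ divides every $\Delta'_t$. Hence $h$ is a monomial.

If $L=1$, then \eqref{eq:minors} reads $x=hB$. So $q_1=h$, and comparing monomials proves the theorem. From now on let $L\ge2$.

\medskip\noindent\emph{Step 3: matching the terms.}
Define two bipartite multigraphs between the rows $[T]$ and the columns $\{0,\ldots,L\}$. In $G$, each $e\in E$ joins its row to its class. In $G'$, each $f\in E'$ joins $t(f)$ to $j(f)$. In both, an extra edge $o_t$ joins row $t$ to column $0$. The graph $G'$ contains the complete bipartite graph with $T\ge3$ vertices on each side. Therefore:
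\begin{enumerate}
\item[(P1)] Any two disjoint edges of $G'$ lie in a common perfect matching.
\item[(P2)] For distinct edges $f,f'$ of $G'$, some perfect matching contains $f'$ but not $f$.
\end{enumerate}

The perfect matchings through $o_t$ index the terms of $\Delta_t$ and of $\Delta'_t$, and in each minor these terms have distinct exponents. So \eqref{eq:minors} gives a bijection $M\leftrightarrow M'$ between the perfect matchings of $G$ and $G'$. It preserves the extra edge and satisfies
\[
\mathbf 1_{M\cap E}=\operatorname{exponent}(h)+\sum_{f\in M'\cap E'}\alpha_f.
\]
Because $(\alpha_f)$ is a basis, the incidence vectors $\chi$ of $M$ and $\chi'$ of $M'$ are affine functions of each other. They are in fact linear functions of each other, since the coordinates of the extra edges sum to one.

Each coordinate of $\chi'$ is therefore the weight of $M$ for some real edge weights on $G$, and this weight is nonnegative for every $M$. Subtract the potentials of Egerv\'ary's theorem from the edge weights, and add the least matching weight to each $o_t$. All edge weights become nonnegative, and no perfect matching changes its weight. Hence $\chi'=U\chi$ for a nonnegative matrix $U$. In the same way, $\chi=V\chi'$ for a nonnegative matrix $V$. Both matrices are square because $|E|=|E'|$.

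Now $\chi'=UV\chi'$ for every $M'$. By (P2) and nonnegativity, the off-diagonal entries of $UV$ vanish. Every edge lies in some perfect matching, so $UV$ is the identity. A nonnegative matrix with a nonnegative inverse has exactly one nonzero entry in each row and column. Since incidence vectors take values in $\{0,1\}$, we obtain a bijection $\tau$ from the edges of $G'$ to those of $G$ with $\chi'_f=\chi_{\tau f}$, that is, $M=\tau(M')$. By (P2), distinct edges have distinct incidence functions in $G'$, and hence also in $G$. As $\chi'_{o_t}=\chi_{o_t}$, it follows that $\tau o_t=o_t$.

\medskip\noindent\emph{Step 4: recovering rows, columns, and coefficients.}
If two edges $\tau f$ and $\tau f'$ share a vertex, no perfect matching contains both. By (P1), $f$ and $f'$ then share a vertex. Taking $f'$ to be an extra edge shows that $\tau$ preserves rows. Two elements of one class in different rows therefore come from the same column of $B$. Every class meets at least two rows by \eqref{eq:nocoordinate}, so the whole class comes from one column. There are $L$ classes and $L$ nonempty columns, so $\tau$ maps the columns onto the classes.

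Renumber the classes accordingly, which changes $h$ at most by a sign. Corresponding terms in \eqref{eq:minors} now have the same permutation sign, so
\[
\prod_{f\in M'\cap E'}\frac{y_{\tau f}}{z_f}=h\qquad\text{for every }M'.
\]
Let $f,f'\in E'$ lie in the same column and in rows $t\ne t'$. Take a perfect matching that contains $f$ and $o_{t'}$, and exchange these for $f'$ and $o_t$. This gives $y_{\tau f}/z_f=y_{\tau f'}/z_{f'}$. The ratio therefore has a single value $q'_j$ on each column $j$. Thus $x=Bq'$, and $q'=q$ because $B$ has rank $L$.
\end{proof}

\section{Proofs of identification}
\label{app:identification}

Let $\Gamma$ be the $\Q$-vector space of entire functions on $\C^d$ that vanish at $0$. We first prove a version of Theorem~\ref{thm:main} for functions, which is also needed for estimation.

\begin{proposition}[Identification in Fourier space]
\label{prop:functions}
Let $O\subset\R^d$ be open and nonempty. Let $\varphi_e$, $e\in E$, be measurable complex functions on $O$, none of which vanishes almost everywhere. For all $(m_e)$ outside a countable union of affine subspaces of codimension $d$, the following holds. Let $L<T$, and let $E'$ map onto $[T]\times[L]$ with $|E'_t|\le|E_t|$ for all $t$. Suppose that
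\[
\sum_{e\in E_t}\pi_e\exp(im_e^\top\xi)\varphi_e(\xi)
=\sum_{f\in E'_t}\pi'_f\exp(\psi_f(\xi))g_{j(f)}(\xi)
\]
almost everywhere on $O$ for every $t$, with $\pi_e,\pi'_f\in\C^\times$, $\psi_f\in\Gamma$, and $g_j$ measurable. Then, in each period, the two sums have the same terms up to order.
\end{proposition}

\begin{proof}
By Borel's theorem, the finite sums $\sum a_ie^{\psi_i}$ with $\psi_i\in\Gamma$ form the group algebra $\C[\Gamma]$. Let $F$ be its fraction field. A nonzero entire function vanishes only on a null subset of $\R^d$. The measurable functions on $O$, modulo null sets, therefore form a vector space over $F$.

Fix a basis $h_1,\ldots,h_p$ of the $F$-span of the $\varphi_e$. The coordinates of the $\varphi_e$ involve finitely many exponentials. They thus lie in the fraction field of $\C[\Gamma_0]$ for some finite-dimensional $\Q$-subspace $\Gamma_0\subset\Gamma$. Exclude the arrays $m$ for which
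\[
\Bigl(\xi\mapsto i\sum_e\alpha_em_e^\top\xi\Bigr)\in\Gamma_0
\quad\text{for some }\alpha\in\Q^E\setminus\{0\}.
\]
Since $\Gamma_0$ is countable, the excluded set has the stated form. It depends only on the $\varphi_e$.

Fix any other $m$ and any competing representation. Every period belongs to some set of $L+1$ periods, so we may restrict to such a set and assume that $T=L+1$. The linear forms $im_e^\top\xi$ are independent over $\Q$ modulo $\Gamma_0$. Choose a complement $\Gamma_1\supset\Gamma_0$ of their span in $\Gamma$, and let $\Bbbk$ be the fraction field of $\C[\Gamma_1]$. The functions $v^\alpha=\exp(i\sum_e\alpha_em_e^\top\xi)$ are linearly independent over $\Bbbk$. They generate the ring $\mathcal R$ of Appendix~\ref{app:rigidity}, its fraction field is $F$, and every $\exp(\psi_f)$ is a monomial.

Extend the basis to a basis $h_1,\ldots,h_{p'}$ of the span of all the $\varphi_e$ and $g_j$. Identify $\lambda\in\C^{p'}$ with the $F$-linear functional sending $h_i$ to $\lambda_i$. Then $\lambda(\varphi_e)\in\Bbbk$, and the condition $\lambda(\varphi_e)=0$ defines a proper complex subspace of $\C^{p'}$. For $\lambda$ outside these subspaces, Theorem~\ref{thm:rigidity} applies with
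\[
y_e=\pi_e\lambda(\varphi_e)\exp(im_e^\top\xi),\qquad
z_f=\pi'_f\exp(\psi_f),\qquad q_j=\lambda(g_j).
\]
It gives a period-preserving bijection $\tau$ such that
\[
\lambda\Bigl(\pi'_f\exp(\psi_f)g_{j(f)}
-\pi_{\tau f}\exp(im_{\tau f}^\top\xi)\varphi_{\tau f}\Bigr)=0
\qquad\text{for all }f.
\]
For each of the finitely many $\tau$, these equations define a complex subspace of $\C^{p'}$. A finite union of proper subspaces cannot cover $\C^{p'}$. Hence one $\tau$ works for every $\lambda$, and the corresponding functions are equal.
\end{proof}

The proposition uses no positivity. Applied to Fourier transforms of signals, it also gives generic uniqueness for shifted factor analysis \citep{harshman} with $K$ factors, nonzero loadings, and $K+1$ observed signals.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Apply Proposition~\ref{prop:functions} with $O=\R^d$. Take $\varphi_e$ to be the characteristic function of component $e$ before translation, and $g_j$ to be that of one member of the $j$th competing lineage. The exponents can be chosen in $\Gamma$ because characteristic functions equal $1$ at the origin. After relabeling, $\pi'_{t,k}\F\nu'_{t,k}=\pi_{t,k}\F\nu_{t,k}$ almost everywhere, and hence everywhere by continuity. Evaluating at $0$ identifies the prevalences, and the components follow.
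\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:genealogy}]
A genealogy as in (a) has at most $K<T$ founders, so Theorem~\ref{thm:main} proves (a). A genealogy without splits and with fewer than $K$ senses would contradict (a), which proves (b).

For (c), note that $\nu*\kappa=\nu*\kappa'$ implies $\kappa=\kappa'$ when both are increments. Indeed, their characteristic functions are entire and agree near $0$. It therefore suffices to show that a component $(t+1,\ell)$ has only one possible parent. Suppose that $\nu_{t+1,\ell}=\nu_{t,k'}*\kappa$ for some increment $\kappa$. The two components have the same shape, so they descend from the same founder. Without splits, $(t,k')$ must be the true parent.

With splits, suppose that $(t,k')$ is not the true parent. Then $t\ge2$, and $(t,k')$ is not on the ancestral line of $(t+1,\ell)$. Cancel the common founder and use uniqueness of the L\'evy--Khintchine representation. The sum of the L\'evy measures along that ancestral line then dominates the L\'evy measure of $\kappa_{t,k'}$. The latter is nonzero and singular to each summand, a contradiction.
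\end{proof}

\section{Proofs of sharpness}
\label{app:sharpness}

\begin{proof}[Proof of Proposition~\ref{prop:periods}]
On $K$-tuples of measurable functions use the complete norm
\[
\|f\|_b=\max_k\sup_x(b+\|x\|)^a|f_k(x)|,\qquad b\ge1.
\]
Translation by $z$ has operator norm at most $(1+\|z\|/b)^a$. Define $(Af)_t=\sum_k\pi_{t,k}f_k(\cdot-m_{t,k})$, and define $A'$ in the same way from $(\pi',m')$. Let $D'$ be the diagonal part of $A'$. Then
\[
\|D'^{-1}(A'-D')\|\le
\max_t\frac{1-\pi'_{t,t}}{\pi'_{t,t}}
\Bigl(1+\frac{2\max_{s,k}\|m'_{s,k}\|}{b}\Bigr)^a.
\]
For large $b$, this is bounded by a constant below $1$ on a neighborhood of $(\pi,m)$. By the Neumann series, $A'$ has a uniformly bounded inverse there.

Set $f'=f+A'^{-1}(A-A')f$, so that $A'f'=Af$. The bounds on $f_k$ and $\nabla f_k$ give $\|f'-f\|_b\to0$ as $(\pi',m')\to(\pi,m)$. Since $f_k\ge C^{-1}w$, each $f'_k$ is positive and integrable for nearby parameters. Integrating $A'f'=Af$ gives $\pi'(\int f'_k)_k=\mathbf1=\pi'\mathbf1$. The matrix $\pi'$ is strictly diagonally dominant, hence invertible, so each $f'_k$ has mass one.
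\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tails}]
Let $p_{t,k}$ be the density of $\mathcal N(k(m_{t,2}-m_{t,1}),k)$. The series for $\log(1+z/9)$ gives
\[
\F\gamma_t(\xi)=\F\rho(\xi)^t\,e^{im_{t,1}\xi}
\exp\int(e^{i\xi x}-1)\lambda_t(x)\,dx,
\qquad
\lambda_t=\sum_{k\ge1}\frac{(-1)^{k+1}}{k9^k}p_{t,k}.
\]
From $y^2/(2k)\ge|y|-k/2$ we obtain $p_{t,k}(x)\le e^{3k/2-|x|}$. Since $e^{3/2}<9/2$, it follows that $|\lambda_t(x)|\le e^{-|x|}$. Thus $\F\gamma_{t+1}/\F\gamma_t$ is the characteristic function of a translated compound Poisson law with L\'evy density $2e^{-|x|}+\lambda_{t+1}-\lambda_t\in[0,4e^{-|x|}]$.
\end{proof}

\section{Statistical recovery}
\label{app:recovery}

We eliminate the unknown shapes with a determinant. Removing an unknown shape through a characteristic function identity is also the approach of \citep{gassiat}. Fitting one projection and solving linearly for the remaining coordinates follows an idea of Lindsay and Basak \citep{lindsay} for Gaussian mixtures.

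\paragraph{The univariate fit.}
All function norms below are those of $L^2[-1,1]$. For $X\sim\gamma_t$, put
\[
\phi_t(r)=\mathbb E\,e^{iru^\top X},\qquad
\phi_t^{(1)}(r)=\mathbb E\,Xe^{iru^\top X},\qquad
\phi_t^{(2)}(r)=\mathbb E\,XX^\top e^{iru^\top X}.
\]
A parameter $\theta$ consists of a lineage map $j:E\to[L]$ and real numbers $(\pi_e,\beta_e,\omega_e)_{e\in E}$. The map $j$ is onto in each period. For $k\le L$, the component $(1,k)$ is the \emph{reference} of lineage $k$ and has $\beta_e=\omega_e=0$. We require $\pi_e\ge1/R$, $\sum_{e\in E_t}\pi_e=1$, and $|\beta_e|,|\omega_e|\le2R$. The resulting parameter set $\Theta$ is compact.

Let $a_e(r)=\pi_e\exp(i\beta_er-\omega_er^2/2)$. Let $A_\theta$ be the $T\times L$ matrix whose $(t,j)$ entry is the sum of the $a_e$ in period $t$ and lineage $j$. Define
\[
D(\theta)=\min\bigl\{\|\phi-A_\theta g\|:\ g_j\text{ measurable},\ |g_j|\le1\bigr\}.
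\]
The minimum is attained by weak compactness, and $D$ is continuous. The estimate $\widehat\theta$ minimizes the same criterion with $\phi$ replaced by its empirical version.

For the true history, write $b_e$ and $S_e$ for the differences between the mean and covariance of $e$ and those of its reference. The true parameter has $\beta_e=u^\top b_e$ and $\omega_e=u^\top S_eu$. Let $\Theta_0\subset\Theta$ be the finite set of its admissible labelings. Taking $g_j$ to be the projected characteristic function of the $j$th reference shows that $D=0$ on $\Theta_0$.

\paragraph{The linear stages.}
Let $I$ range over the sets that contain one component of each lineage, all in different periods. Let $t(I)$ be the omitted period, and put $a_I=\prod_{e\in I}a_e$. With permutation signs $\sigma_I$,
\[
H_\theta:=\det[A_\theta\mid\phi]=\sum_I\sigma_Ia_I\phi_{t(I)},
\qquad
s_e:=\sum_{I\ni e}\sigma_Ia_I\phi_{t(I)}.
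\]
At a true parameter, the corresponding determinant vanishes on all of $\R^d$, with $a_e(\xi)=\pi_e\exp(ib_e^\top\xi-\xi^\top S_e\xi/2)$ and last column $(\F\gamma_t(\xi))_t$. Apply $-i\nabla$ once and twice, and evaluate at $\xi=ru$. With $v_e=S_eu$ and $h_I=\sum_{e\in I}(b_e+irv_e)$, this gives
\begin{align}
\sum_es_e\,(b_e+irv_e)&=-\sum_I\sigma_Ia_I\phi^{(1)}_{t(I)},
\label{eq:lin1}\\
\sum_es_eS_e&=-\sum_I\sigma_Ia_I\Bigl(h_Ih_I^\top\phi_{t(I)}
+h_I\phi_{t(I)}^{(1)\top}+\phi_{t(I)}^{(1)}h_I^\top+\phi_{t(I)}^{(2)}\Bigr).
\label{eq:lin2}
\end{align}
The first two moments of each period give
\begin{align}
\sum_j\Pi_{tj}\mu_{1,j}&=\phi_t^{(1)}(0)-\sum_{e\in E_t}\pi_eb_e,
\label{eq:lin3}\\
\sum_j\Pi_{tj}\Sigma_{1,j}&=\phi_t^{(2)}(0)-\sum_{e\in E_t}\pi_e(S_e+\mu_e\mu_e^\top),
\label{eq:lin4}
\end{align}
where $\mu_e=\mu_{1,j(e)}+b_e$ and $\Sigma_e=\Sigma_{1,j(e)}+S_e$.

The estimator substitutes $\widehat\theta$ and the empirical functions, and solves \eqref{eq:lin1}--\eqref{eq:lin4} in order by least squares. The real unknowns are, successively, $(b_e,v_e)$, $(S_e)$, $(\mu_{1,j})$, and $(\Sigma_{1,j})$. On references, $b_e$, $v_e$, and $S_e$ are fixed at zero.

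\begin{lemma}[Independence of the scores]
\label{lem:scores}
For almost every choice of centers, the following holds at every $\theta\in\Theta_0$. If complex polynomials $p_e$ of degree at most two satisfy $\sum_ep_es_e=0$ on $[-1,1]$, then $p_e$ depends only on the lineage of $e$.
\end{lemma}

\begin{proof}
Let $w_e(r)=a_e(r)g_{j(e)}(r)=\pi_e\F\nu_e(ru)$, and put $w_P=\prod_{e\in P}w_e$ for $P\subset E$. We first show that the functions $r^kw_P$, with $k\in\{0,1,2\}$ and $P\subset E$, are linearly independent for almost all centers. Their Gram determinant is real analytic in the projected translations $(u^\top m_e)_e$. Send these to infinity along a ray on which all subset sums are distinct. By the Riemann--Lebesgue lemma, inner products between different $P$ tend to zero. The diagonal blocks are constant, and they are positive definite because $w_P$ is nonzero near $0$. The determinant is thus not identically zero, so it is nonzero almost everywhere.

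Multiply $\sum_ep_es_e=0$ by $\prod_jg_j$ and use $\phi_t=\sum_{e\in E_t}w_e$ to obtain
\[
\sum_I\sigma_I\Bigl(\sum_{e\in I}p_e\Bigr)\sum_{e'\in E_{t(I)}}w_{I\cup\{e'\}}=0.
\]
Each set $P$ in this sum has one component per period and meets exactly one lineage twice, say in $e$ and $e'$. It arises from $I=P\setminus\{e\}$ and from $I=P\setminus\{e'\}$, with opposite signs. Its coefficient is therefore $\pm(p_e-p_{e'})$, which must vanish. By persistence, every pair in one lineage and in different periods occurs in some $P$. These pairs connect each lineage.
\end{proof}

\begin{lemma}[Stability of the univariate fit]
\label{lem:stability}
For almost every choice of centers at which Assumption~\ref{ass:estimation} holds, there are $c,C>0$ with the following property. If $\theta\in\Theta$ and $D(\theta)\le c$, then some $\theta_0\in\Theta_0$ has the same lineage map and satisfies $\|\theta-\theta_0\|\le CD(\theta)$.
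\end{lemma}

\begin{proof}
Suppose first that $D(\theta)=0$. Apply Proposition~\ref{prop:functions} in dimension one with $O=(-1,1)$. After relabeling the true components, $a_eg_{j(e)}=\pi_e^0\F\nu_e(ru)$ almost everywhere, where $\pi^0$ denotes the true prevalences. Eliminate $g_j$ between two components of a fitted lineage, and use continuity at $r=0$. This shows that $\pi_e/\pi_e^0$ has one value $\eta_j$ on the lineage, and that the projected characteristic functions differ by the fitted Gaussian factors.

By condition (ii), each fitted lineage lies in a true lineage. Both partitions have $L$ parts, so they agree. The prevalences sum to one, so $\Pi\eta=\mathbf1=\Pi\mathbf1$, and condition (i) gives $\eta=\mathbf1$. The Gaussian factors determine $\beta_e$ and $\omega_e$. Hence $\theta\in\Theta_0$. By compactness, $D$ is bounded away from zero outside any neighborhood of $\Theta_0$.

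For every $g$ we have $H_\theta=\det[A_\theta\mid\phi-A_\theta g]$, so $\|H_\theta\|\le CD(\theta)$. The map $\theta\mapsto H_\theta$ is smooth for a fixed lineage map. Its derivative at $\theta_0\in\Theta_0$ in a direction $(\dot\pi,\dot\beta,\dot\omega)$ is
\[
\sum_es_e\bigl(\dot\pi_e/\pi_e+ir\dot\beta_e-r^2\dot\omega_e/2\bigr).
\]
Suppose that this vanishes for a direction respecting the equality constraints of $\Theta$. By Lemma~\ref{lem:scores}, each polynomial in parentheses equals that of its reference, which is a constant $\zeta_j$. Thus $\dot\beta=\dot\omega=0$ and $\dot\pi_e=\zeta_{j(e)}\pi_e$. The prevalence constraints give $\Pi\zeta=0$, so the direction is zero. The derivative is therefore injective, and Taylor's formula gives $\|H_\theta\|\ge c'\|\theta-\theta_0\|$ near $\theta_0$ for some $c'>0$. Combining the bounds proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
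Let $\varepsilon$ be the sum over $t$ of the errors of the empirical versions of $\phi_t$, $\phi_t^{(1)}$, $\phi_t^{(2)}$, and $\tr\phi_t^{(2)}$, measured both in $L^2[-1,1]$ and at $r=0$. We use Euclidean norms for vectors and Frobenius norms for matrices. Each empirical quantity is an average of independent Hilbert space valued variables with second moment at most $2R$. Hence $\mathbb E\varepsilon^2\le C/n$, with $C$ depending only on $R$ and $T$.

The empirical criterion differs from $D$ by at most $\varepsilon$, so $D(\widehat\theta)\le2\varepsilon$. For small $\varepsilon$, Lemma~\ref{lem:stability} gives the correct lineages and $\|\widehat\theta-\theta_0\|\le C\varepsilon$ for some $\theta_0\in\Theta_0$.

Each of \eqref{eq:lin1}--\eqref{eq:lin4} applies one scalar design to every coordinate of its unknowns. At $\theta_0$, the first two designs are injective by Lemma~\ref{lem:scores}, because the unknowns vanish on the references. The last two are injective by condition (i). All four depend only on $\theta$ and $\phi$, and their estimates have error $O(\varepsilon)$. For small $\varepsilon$, the least squares solution maps are therefore bounded and within $O(\varepsilon)$ of their population versions. Applying these maps coordinatewise does not change their operator norms, and it commutes with the trace.

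All true vectors, matrices, and traces in the four equations are bounded in terms of $R$ and the counts. Moreover, $\|yz^\top\|_{\mathrm F}=\|y\|\|z\|$ and $|\tr(yz^\top)|\le\|y\|\|z\|$. Taking the equations in order, each estimated right-hand side has error $O(\varepsilon)$, including its trace when it is a matrix. The same is then true of its solution.

Thus there are $\varepsilon_0,C_1>0$, depending only on the quantities listed in the theorem, such that $\varepsilon\le\varepsilon_0$ implies correct lineages and total error at most $C_1\varepsilon$. For $0<x\le1$, Markov's inequality gives
\[
\Pr\bigl(\varepsilon>\min\{\varepsilon_0,x/C_1\}\bigr)\le\frac{C}{nx^2},
\]
which proves the theorem.
\end{proof}

\end{document}
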